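\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\M}{\mathbb M}
\newcommand{\K}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Poisson statistics for orbits of random isometries]{Poisson statistics and sharp $\epsilon$-covers for orbits of random isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be a $d$-dimensional homogeneous space of a compact connected semisimple Lie group. Apply all $N$ reduced words of length $\ell$ in $k$ independent Haar-random elements to a point of $\M$. We prove that if $\ell\to\infty$ and $\ell=O(k)$, then at the scale $N^{-1/d}$ this orbit converges to a Poisson process. This allows $k$ to be of order $\log N/\log\log N$. The same holds for the $k!$ products of $k$ random elements in all possible orders. It follows that the persistent Betti numbers at this scale obey the same law of large numbers as for $N$ independent points. If $\M$ is symmetric and $k\ge\ell^{C_\M}$, the reduced words also have asymptotically the covering radius of $N$ independent points and, for $d\ge3$, achieve the optimal order $N^{-1/d}$ in Wasserstein distance.
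\end{abstract}

\maketitle

\section{Introduction}

This paper asks how closely the orbit of a point under words in a few random isometries imitates an independent random sample of the same size. Chakraborty \cite{C} proposed such orbits as a substitute for independent samples on a compact symmetric space, to be used for covering, for integration, and for computing persistent homology. We show that the imitation persists down to the distance between neighbouring points.

We first recall earlier work. Following the theorem of Alon and Roichman \cite{AR} on finite groups, equidistributed $\epsilon$-covers were built from random words by Narayanan \cite{N} on compact Lie groups, by Chakraborty and Narayanan \cite{CN} on spheres, and in \cite{C} on symmetric spaces. In \cite{C}, both the number $k$ of isometries and the word length $\ell$ are of order $\log(1/\epsilon)$. In terms of the number $N$ of points, the scale reached is $\epsilon=N^{-o(1)}$, whereas neighbouring points are $N^{-1/d}$ apart. The comparison of persistent homologies in \cite[Theorem 1.3]{C} bounds a Prokhorov distance by $O(n\epsilon^{1/4})$ for subsamples of size $n$, so it does not reach the whole orbit.

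A spectral gap gives covers at a scale $N^{-c}$. It is known for topological generators with algebraic entries in simple groups \cite{BG,BS}, and Gamburd, Jakobson and Sarnak \cite{GJS} asked whether it holds for random ones. Arithmetic generators with the Ramanujan property cover most of the space at nearly the optimal scale \cite{PS}. Such bounds on operator norms do not identify the local law of the orbit. Densities of word measures are studied in \cite{AGL} for a fixed word and its convolution powers, while here we need the joint laws of many long words in the same letters. In commutative settings, Poisson laws are known for lacunary sequences \cite{RZ} and random subset sums \cite{BCMN}. Random-like local behaviour of lattice points on the sphere is studied in \cite{BRS}. For independent samples, the local limit, the covering radius and the persistence diagram are treated in \cite{M}, \cite{FN} and \cite{HST}. We know of no earlier Poisson law for orbits of random isometries.

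The difficulty is that when $k$ is comparable to $\ell$, any two typical words share a positive proportion of their letters. Independence has to come from the \emph{order} of the letters. We cut the words into short pieces and colour the pieces at random. This turns a joint Fourier coefficient into a correlation with an interleaved product in the sense of Gowers and Viola \cite{GV}, which we bound by the Cauchy--Schwarz argument familiar from that setting. The bound fails only if one word is assembled almost entirely from pairs of letters that are close together in the others. There are so few such words that a crude small-ball estimate, in the spirit of Kaloshin and Rodnianski \cite{KR}, disposes of them.

\subsection{Main results}
Throughout, $\K$ is a compact connected semisimple Lie group, and $\M=\K/\HH$ is a homogeneous space of dimension $d\ge1$ with an invariant Riemannian metric and invariant probability measure $\sigma$. Here $\HH$ is the stabilizer of a point $p$. Write $v(\epsilon)=\sigma(B(p,\epsilon))$. Let $g=(g_1,\dots,g_k)$ be independent Haar-random elements of $\K$. For a set $\W$ of $N$ reduced words in $k$ generators and their inverses, put
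\[
X=\{w(g)p:w\in\W\},\qquad \eta_N=(\operatorname{vol}(\M)/N)^{1/d}.
\]
For $h\in\K$, the magnified view of $X$ from $h^{-1}p$ is the counting measure
\[
\Xi_h=\sum_{w\in\W}\delta_{\eta_N^{-1}\exp_p^{-1}(h\,w(g)p)}
\]
on $T_p\M=\mathbb R^d$, where we keep only the points within the injectivity radius of $p$. Let $\Pi$ be the Poisson process of unit intensity on $\mathbb R^d$. The space $\M$ is fixed, and all limits are taken as $\ell\to\infty$, with $k$ depending on $\ell$.

\begin{theorem}\label{A}
Suppose that either
\begin{enumerate}
\item[(a)] $\W$ is the set of all reduced words of length $\ell$, and $\ell\le Ak$ for a constant $A$; or
\item[(b)] $\ell=k$, and $\W$ consists of the $k!$ products of all the generators in some order.
\end{enumerate}
Then for every bounded vaguely continuous function $F$ of a counting measure,
\[
\int_\K F(\Xi_h)\,dh\longrightarrow\E F(\Pi)\qquad\text{in probability.}
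\]
In particular, if $Nv(\epsilon)\to\lambda\in(0,\infty)$, the proportion of $\M$ lying within $\epsilon$ of $X$ tends in probability to $1-e^{-\lambda}$.
\end{theorem}

Case (a) includes the regime $k\asymp\ell$ of \cite{C}. The set considered there also contains $O(N/k^2)$ points coming from shorter reduced words, and these do not affect the conclusion. Theorem \ref{A} is proved in Section \ref{s:local}.

For a finite metric space $Y$, let $\mathrm{VR}(Y,a)$ be the complex of subsets of diameter at most $a$. Let $\beta_q(Y;a,a')$ be the rank of $H_q(\mathrm{VR}(Y,a))\to H_q(\mathrm{VR}(Y,a'))$ over a fixed field. It counts the points of the persistence diagram born by time $a$ and dying after time $a'$. With $Q_R=[-R/2,R/2]^d$, the limit
\[
\hat\beta_q(a,a')=\lim_{R\to\infty}R^{-d}\,\E\beta_q(\Pi\cap Q_R;a,a')
\]
exists by \cite{HST}.

\begin{theorem}\label{B}
Under either hypothesis of Theorem \ref{A}, for all $q\ge0$ and $0<a<a'$,
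\[
N^{-1}\beta_q(X;a\eta_N,a'\eta_N)\longrightarrow\hat\beta_q(a,a')\qquad\text{in probability.}
\]
The limit is the same as for $N$ independent $\sigma$-distributed points.
\end{theorem}

This is proved in Section \ref{s:ph}. With a power of $\log N$ isometries we can also control the largest hole and the transport cost.

\begin{theorem}\label{C}
Let $(\K,\HH)$ be a symmetric pair. There is a constant $C_\M$ such that the following hold when $\W$ is the set of all reduced words of length $\ell$ and $k\ge\ell^{C_\M}$.
\begin{enumerate}
\item \emph{(Sharp $\epsilon$-cover.)} The covering radius $\epsilon_*=\max_{z\in\M}\dist(z,X)$ satisfies
\[
Nv(\epsilon_*)/\log N\longrightarrow1\qquad\text{in probability.}
\]
\item \emph{(Equidistribution.)} If $d\ge3$, the empirical measure $\nu$ of $X$ satisfies
\[
\E\,W_1(\nu,\sigma)=O(N^{-1/d}).
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections \ref{s:cover} and \ref{s:wass}. The constant $1$ is the one for independent points \cite{FN}. No measure on $N$ points improves on the order $N^{-1/d}$, as one sees by integrating the distance to its support.

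\section{Preliminaries}

Constants $c,C>0$ may depend on $\M$ and on other fixed parameters, but not on $k$ or $\ell$. A \emph{letter} is a generator or its inverse. Occurrences of a generator are counted with either sign. We often write $w$ for $w(g)$. If a generator occurs exactly once in $w$, then $w$ is Haar distributed conditionally on all the other generators.

\subsection{Representations}
Let $\pi$ be a nontrivial irreducible unitary representation of $\K$, with character $\chi_\pi$. Since $\K$ is connected and semisimple, $\det\pi=1$ and $\dim\pi\ge2$. Each coordinate $a_i$ of the highest weight satisfies $a_i+1\le\dim\pi$. Hence there are at most $D^{\operatorname{rk}\K}$ irreducible representations of dimension at most $D$. For Haar-random $x$ and fixed $Q\in\K$, Schur's lemma gives
\begin{equation}\label{schur}
\E\,\pi(xQx^{-1})=\frac{\chi_\pi(Q)}{\dim\pi}\,I,\qquad
\E\,\pi(x^2)=\frac{\iota(\pi)}{\dim\pi}\,I,
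\end{equation}
where $\iota(\pi)\in\{0,\pm1\}$ is the Frobenius--Schur indicator.

Fix a nontrivial irreducible representation $\rho$ with an $\HH$-fixed unit vector $\xi$; one exists since $d\ge1$. For $z=hp$ put $\xi_z=\rho(h)\xi$. The map $z\mapsto\xi_z$ is Lipschitz.

\subsection{A small-ball estimate}
Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on a compact connected Lie group. Then there are $\gamma_0,C>0$ such that
\begin{equation}\label{remez}
\int|f|^{-\gamma_0}\le C\|f\|_2^{-\gamma_0}\qquad(0\ne f\in\mathcal F).
\end{equation}
This follows by compactness from the local sublevel set estimate of \cite[Proposition 3.4]{KM}, since the supremum over any ball is a norm on $\mathcal F$.

\begin{lemma}\label{small}
Let $W$ be a reduced word of length $n\ge1$ in which each generator occurs at most $m$ times. For all unit vectors $u,u'$ and all $\epsilon\in(0,1)$,
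\[
\PP\big(\|\rho(W)u-u'\|\le\epsilon\big)\le C^n\epsilon^{c/m}.
\]
The same bound holds for $\PP(\dist(Wz,z')\le\epsilon)$, for all $z,z'\in\M$.
\end{lemma}

\begin{proof}
Let $a:\mathbb R/2\pi\mathbb Z\to\K$ be a regular dominant cocharacter. The largest and smallest weights $\lambda_+>0>\lambda_-$ of $\rho\circ a$ have one-dimensional weight spaces, with projections $P_\pm$. Put $\Lambda=\lambda_+-\lambda_-$. Write each generator occurring in $W$ as $x=h_xa(\theta_x)h'_x$, with all the variables independent and Haar distributed.

The function $f=\langle\rho(W)u-u',u\rangle$ is a trigonometric polynomial in the $\theta_x$. Its exponents in each variable lie in an interval of length $\Lambda m$. Consider the monomial with the largest possible exponent in every variable. It is not constant. Its coefficient $f_0$ is obtained by replacing each $\rho(a(\theta_x))$ by $P_+$ and each $\rho(a(\theta_x))^{-1}$ by $P_-$.

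Let $\alpha\le1/(2\Lambda m)$. If a polynomial $P$ in one variable has degree at most $\Lambda m$ and leading coefficient $P_0$, factoring it and applying H\"older's inequality gives $\E|P(e^{i\theta})|^{-\alpha}\le C|P_0|^{-\alpha}$. Applying this to one variable at a time yields $\E_\theta|f|^{-\alpha}\le C^n|f_0|^{-\alpha}$.

As $P_\pm$ have rank one, $f_0$ is a product of $n+1$ matrix coefficients $\psi_j$ of $\rho$ between unit vectors. Each is evaluated at a product of one or two of the elements $h_x^{\pm1},h_x'^{\pm1}$. This product is Haar distributed, because $W$ is reduced. Each $\psi_j$ shares a variable with at most $2m-2$ others, so the $\psi_j$ split into $2m$ classes, each consisting of independent variables. If also $2m\alpha\le\gamma_0$, then H\"older's inequality and \eqref{remez} give
\[
\E|f_0|^{-\alpha}\le\prod_j\big(\E|\psi_j|^{-2m\alpha}\big)^{1/(2m)}\le C^{n+1}.
\]
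Markov's inequality proves the first claim. For the second, take $u=\xi_z$ and $u'=\xi_{z'}$.
\end{proof}

\section{Near independence of words}\label{s:ind}

In this section words are reduced and of length $\ell$, where $\ell\le Ak$ and $\ell$ is large. Put
\[
b=\log\log\ell,\qquad m_*=\frac{3\log\ell}{b},\qquad T=\frac{\ell\log k}{m_*}.
\]
Then $T\ge\ell b/4$ and $T=o(\ell\log k)$.

\begin{definition}
Let $x_j$ be the generator in position $j$ of a word, and let $n_j$ be its number of occurrences. A position $j<\ell$ is \emph{repeated} if $(x_i,x_{i'})=(x_j,x_{j+1})$ for some $(i,i')\ne(j,j+1)$ with $|i-i'|\le\sqrt\ell$. The word is \emph{regular} if
\[
\max_jn_j\le m_*,\qquad\sum_je^{n_j}\le b\ell,
\]
and at most $\ell/\log\ell$ positions are repeated.
\end{definition}

\begin{lemma}\label{regular}
In both cases of Theorem \ref{A}, all but $o(N)$ words of $\W$ are regular, and $\log N=(1+o(1))\ell\log k$.
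\end{lemma}

\begin{proof}
The second claim is clear, and in case (b) every word is regular. In case (a), choose a word uniformly. Given the letters outside $t$ specified positions, there are at least $(2k-2)^t$ ways to complete the word. So these positions carry prescribed generators with conditional probability at most $(k-1)^{-t}$.

Consequently some generator occurs at least $m$ times with probability at most $\binom\ell m(k-1)^{1-m}\le\ell(2A)^{m-1}/m!$. This is $o(1)$ for $m=\lceil m_*\rceil$. Expanding the product, we also get
\[
\E e^{n_j}=e\,\E\prod_{i\ne j}\big(1+(e-1)1_{x_i=x_j}\big)\le e\Big(1+\frac2{k-1}\Big)^\ell=O(1).
\]
Finally, a given position is repeated with probability $O(\ell^{3/2}/k^2+\ell^{1/2}/k)=O(\ell^{-1/2})$. The first term accounts for the case that $i,i',j,j+1$ are distinct, and the second for all other cases. Markov's inequality completes the proof.
\end{proof}

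If $w\ne w'$ are regular, Lemma \ref{small} applied to the reduced form of $w^{-1}w'$ gives
\begin{equation}\label{crude}
\PP\big(\dist(wp,w'p)\le\epsilon\big)\le C^{2\ell}\epsilon^{c/(2m_*)}\le e^{-c_1T}
\qquad\text{for }\epsilon\le k^{-\ell/(2d)},
\end{equation}
with $c_1>0$ depending only on $\M$.

Now fix an integer $r\ge2$. We use two \emph{levels}, $s=b$ and $s=\log\ell$. At level $s$, put
\[
m=2\log s,\qquad L=\lceil s^{7r}\rceil\le\sqrt\ell,
\]
and cut every word into consecutive \emph{pieces} of length $L$, the last possibly shorter.

\begin{definition}
A position $j<\ell$ of $w$ is \emph{covered} by $w'$ at level $s$ if $x_j$ occurs at most $m$ times in $w'$ and some piece of $w'$ contains both $x_j$ and $x_{j+1}$.

The word $w$ is \emph{shadowed} by a collection of at most $r-1$ words if, at each of the two levels, all but at most $(2r+3)\ell/s$ of its positions $j<\ell$ are covered by a word of the collection. It is \emph{linked} to $w'$ if at least $\ell/(2r)$ of its positions are covered by $w'$ at level $b$.
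\end{definition}

A word that is shadowed by a collection is linked to one of its members.

\begin{lemma}\label{count}
Any collection of at most $r-1$ words shadows at most $\Theta$ words, where $\log\Theta=o(T)$. At most $k^{\ell(1-1/(2r)+o(1))}$ words are linked to a given word.
\end{lemma}

\begin{proof}
If position $j$ is covered at level $s$, then given the $j$-th letter there are at most $2rmL\le s^{8r}$ choices for the next one. To specify a shadowed word, first record for each position whether it is covered at level $b$, only at level $\log\ell$, or at neither. Then choose the letters in order. This gives at most
\[
\Theta=2k\cdot3^\ell\cdot b^{8r\ell}\cdot(\log\ell)^{8r(2r+3)\ell/b}\cdot(2k)^{(2r+3)\ell/\log\ell}
\]
words, and $\log\Theta=O(\ell\log b+\ell\log k/\log\ell)=o(T)$. In the same way, at most $2^\ell b^{8r\ell}(2k)^{\ell-\ell/(2r)}$ words are linked to a given one.
\end{proof}

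The next proposition is the main estimate.

\begin{proposition}\label{main}
Let $w_1,\dots,w_r$ be regular words, not necessarily distinct, with $w_1$ not shadowed by $\{w_2,\dots,w_r\}$. Let $\pi_1,\dots,\pi_r$ be irreducible unitary representations with $\dim\pi_i\le D=\dim\pi_1$. Then for all unit vectors $u_i,u_i'$,
\[
\Big|\E\prod_{i=1}^r\langle\pi_i(w_i)u_i,u_i'\rangle\Big|\le D^{-\sqrt\ell}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: private positions.} Choose a level $s$ at which more than $(2r+3)\ell/s$ positions of $w_1$ are not covered. From these, discard the positions $j$ for which one of the following holds:
\begin{itemize}
\item $j$ and $j+1$ lie in different pieces;
\item $j$ is repeated;
\item $x_j$ or $x_{j+1}$ occurs more than $m$ times in some $w_i$, $1\le i\le r$.
\end{itemize}
Each of the first two conditions removes at most $\ell/s$ positions. In a regular word, the generators occurring more than $m$ times fill at most $b\ell e^{-m}\le\ell/s$ positions, so there are at most $\ell/(sm)$ such generators. For each $i\ge2$, those which occur more than $m$ times in $w_i$ but at most $m$ times in $w_1$ therefore fill at most $\ell/s$ positions of $w_1$. Thus the third condition removes at most $2r\ell/s$ positions.

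At least $\ell/s$ positions remain, and we call them \emph{private}. For a private $j$, the generators $x_j$ and $x_{j+1}$ are distinct, and each occurs exactly once in the piece containing $j$. Each occurs at most $rm$ times in all the words together. No other piece of any of the words contains both.

\emph{Step 2: colouring.} Colour the pieces independently and uniformly at random, using white, red and blue for the pieces of $w_1$, and red and blue for the others. Call a private position $j$ \emph{active} if its piece is white, every other piece containing $x_j$ is red, and every other piece containing $x_{j+1}$ is blue. These requirements are consistent and concern at most $2rm$ pieces. So $j$ is active with probability at least $3^{-2rm}\ge s^{-5r}$.

Fix a colouring with at least $\ell s^{-5r-1}$ active positions, and keep those of the more frequent parity. We obtain $t\ge\frac12\ell s^{-5r-1}$ disjoint pairs of adjacent positions. Let $\mathbf x\in\K^t$ be the values of the first generators of these pairs and $\mathbf y\in\K^t$ the values of the second. Each of these generators occurs exactly once in the white pieces, so all $2t$ are distinct. Red pieces do not involve $\mathbf y$, and blue pieces do not involve $\mathbf x$. Condition on all the other generators.

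\emph{Step 3: Cauchy--Schwarz.} Insert an orthonormal basis at each of the at most $r\ell/L$ cuts. The product in the statement becomes a sum of at most $D^{r\ell/L}$ terms, each a product of matrix coefficients of the pieces. Grouped by colour, a term has the form $f(\mathbf x,\mathbf y)F(\mathbf x)G(\mathbf y)$ with $|F|,|G|\le1$. Let $\mathbf x',\mathbf y'$ be independent copies of $\mathbf x,\mathbf y$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{box}
|\E fFG|^4\le\E\,f(\mathbf x,\mathbf y)\,\overline{f(\mathbf x,\mathbf y')}\;\overline{f(\mathbf x',\mathbf y)}\,f(\mathbf x',\mathbf y').
\end{equation}
The right side factors over the white pieces. Write $\pi=\pi_1$, and recall that inversion preserves Haar measure. A piece containing $t'$ of our pairs contributes a matrix coefficient, between unit vectors, of a product of unitary operators and $t'$ copies of
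\[
\mathcal T=\E\ \pi(xy)\otimes\bar\pi(xy')\otimes\bar\pi(x'y)\otimes\pi(x'y').
\]
By Schur orthogonality, $\mathcal T$ is the product of the rank-one projections onto the unit vectors
\[
\frac1D\sum_{i,j}e_i\otimes\bar e_i\otimes\bar e_j\otimes e_j
\qquad\text{and}\qquad
\frac1D\sum_{i,j}e_i\otimes\bar e_j\otimes\bar e_i\otimes e_j.
\]
Their inner product is $1/D$, so $\|\mathcal T\|=1/D$. Hence \eqref{box} is at most $D^{-t}$, and the expectation in the statement has modulus at most $D^{r\ell/L-t/4}$. For large $\ell$,
\[
\frac t4-\frac{r\ell}L\ge\ell\Big(\frac{s^{-5r-1}}8-rs^{-7r}\Big)\ge\ell s^{-6r}\ge\sqrt\ell.\qedhere
\]
\end{proof}

Call an $r$-tuple of distinct regular words \emph{admissible} if none of them is shadowed by the others.

\begin{corollary}\label{density}
For an admissible tuple, $(w_1(g),\dots,w_r(g))$ has density $1+o(1)$ with respect to Haar measure on $\K^r$. If $w,w'$ are regular and $w$ is not shadowed by $\{w'\}$, then $w(g)^{-1}w'(g)$ has density $1+o(1)$ on $\K$. Both estimates hold in the supremum norm, uniformly in the words.
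\end{corollary}

\begin{proof}
Let $\pi_1\otimes\dots\otimes\pi_r$ be a nontrivial irreducible representation of $\K^r$, and put $D=\max_i\dim\pi_i\ge2$. Apply Proposition \ref{main} with a word whose representation has dimension $D$ placed first. Every entry of the Fourier coefficient of the law is then at most $D^{-\sqrt\ell}$ in modulus. So the nonconstant part of the Fourier series converges absolutely and is bounded by
\[
\sum_{D\ge2}D^{r(3+\operatorname{rk}\K)-\sqrt\ell}=o(1).
\]
For the second claim, take $w_1=w$, $w_2=\dots=w_r=w'$, $\pi_1=\bar\pi$, $\pi_2=\pi$, and the remaining $\pi_i$ trivial. The entries of $\E\pi(w^{-1}w')$ are then at most $(\dim\pi)^{1-\sqrt\ell}$ in modulus, and we sum in the same way.
\end{proof}

\section{The orbit as a random sample}

\subsection{Local statistics}\label{s:local}

\begin{proof}[Proof of Theorem \ref{A}]
Let $h,h'$ be Haar-random, independent of each other and of $g$. It suffices to show that $(\Xi_h,\Xi_{h'})$ converges in law to two independent copies of $\Pi$. Indeed, the mean of $\int F(\Xi_h)\,dh$ then tends to $\E F(\Pi)$ and its variance tends to zero.

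Let $U,U'\subset\mathbb R^d$ be finite unions of bounded rectangles, of total volume $\lambda$. Since $hz$ has law $\sigma$ for every $z$, we have $\E[\Xi_h(U)+\Xi_{h'}(U')]\to\lambda$. By Kallenberg's criterion \cite{K}, convergence of means and of void probabilities on such sets implies convergence to the Poisson process. So we must show that
\[
\Omega=h^{-1}\exp_p(\eta_NU)\cup h'^{-1}\exp_p(\eta_NU')
\]
misses $X$ with probability tending to $e^{-\lambda}$.

The set $\Omega$ is independent of $g$, and its law is $\K$-invariant. The variable $N\sigma(\Omega)$ is bounded and tends to $\lambda$ in probability. Also, for a constant $R$ and all $z,z'\in\M$,
\begin{equation}\label{two}
\PP(z,z'\in\Omega)\le CN^{-1}1_{\dist(z,z')\le R\eta_N}+CN^{-2}.
\end{equation}
By Lemma \ref{regular}, the expected number of irregular $w\in\W$ with $wp\in\Omega$ is $o(1)$. Let $Z$ be the number of regular ones, so that $\E Z\to\lambda$. By the method of moments, it remains to prove that the factorial moment $\E(Z)_r$ tends to $\lambda^r$ for each $r\ge2$.

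Fix $r$, and use the definitions of Section \ref{s:ind} with this $r$. Write $(Z)_r=Z'+Z''$, where $Z'$ counts the admissible tuples with all their points in $\Omega$, and $Z''$ counts the remaining ones. By Lemmas \ref{regular} and \ref{count}, $\W$ contains $(1-o(1))N^r$ admissible tuples. Corollary \ref{density} therefore gives
\[
\E Z'=(1+o(1))\,\E(N\sigma(\Omega))^r\longrightarrow\lambda^r.
\]

Let $\mathcal B$ be the event that $wp,w'p\in\Omega$ for some distinct regular $w,w'\in\W$ with $w$ linked to $w'$. There are at most $N^{2-1/(2r)+o(1)}$ linked pairs. If $w$ is not shadowed by $\{w'\}$, then \eqref{two} and Corollary \ref{density} give $\PP(wp,w'p\in\Omega)=O(N^{-2})$. There are at most $N\Theta$ other pairs. For these, \eqref{two} and \eqref{crude} bound the same probability by $O(N^{-1}e^{-c_1T}+N^{-2})$. Since $\log\Theta=o(T)$ and $T=o(\log N)$,
\[
\PP(\mathcal B)\le N^{-1/(2r)+o(1)}+C\Theta e^{-c_1T}\le e^{-c_1T/2}.
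\]

In a tuple counted by $Z''$, one word is shadowed by the others, and so is linked to one of them. Thus $Z''\le r\Theta Z^{r-1}1_{\mathcal B}$. By H\"older's inequality,
\[
\E Z''\le r\Theta\,\PP(\mathcal B)^{1/r}(\E Z^r)^{1-1/r}=o(1)\,(\E Z^r)^{1-1/r}.
\]
As $Z^r\le C_r(1+Z'+Z'')$, this shows first that $\E Z^r$ is bounded, and then that $\E Z''\to0$. Hence $\E(Z)_r\to\lambda^r$.

The last assertion of the theorem follows because the event that a given ball is empty is a continuity set for the law of $\Pi$.
\end{proof}

\subsection{The covering radius}\label{s:cover}
In this subsection and the next we assume the hypotheses of Theorem \ref{C}, with $C_\M$ sufficiently large. Then
\[
N\ge\ell^{C_\M\ell},\qquad \tau:=\ell^2(\log N)^2/k\longrightarrow0.
\]
Call a word \emph{injective} if no generator occurs twice in it. At most $N\ell^2/k$ words of $\W$ are not injective, and at most $N\ell^2/k$ share a generator with a given word of $\W$. Two injective words of length $\ell$ on different sets of generators have independent Haar values. The next two lemmas deal with words on the same set.

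\begin{lemma}\label{same}
Let $w,w'$ be injective words on the same set of $\ell$ generators, with $w'\ne w^{\pm1}$. For every measurable $U\subset\M$, every $z\in\M$ and every $\epsilon\in(0,1)$,
\[
\PP\big(wp\in U,\ w'p\in B(z,\epsilon)\big)\le C^\ell\epsilon^c\,\sigma(U).
\]
\end{lemma}

\begin{proof}
Replace the first generator of $w$ by $y=w$. This gives a new free basis whose values are again independent and Haar distributed. In this basis $w'=A_1y^{\pm1}A_2$, where $A_1,A_2$ are reduced words in the other generators. They are not both empty, and together they contain each generator at most twice. Condition on $yp$, so that $y$ is uniform on a coset of $\HH$. We bound the conditional probability that $w'p\in B(z,\epsilon)$.

Let $x$ be a generator occurring in $A_1$ or $A_2$. If it occurs once, the probability is $v(\epsilon)$. Otherwise, replacing $x$ by its inverse if necessary, write $w'=RxQx^{\pm1}R'$ with $R,Q,R'$ free of $x$. For the plus sign we have $w'=R(xQ)^2Q^{-1}R'$, and we apply Lemma \ref{small} to the square of the Haar element $xQ$.

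For the minus sign, put $D=\dim\rho$. By \eqref{schur}, the variance in $x$ of the vector $\rho(w')\xi$ is
\[
a^2=1-|\chi_\rho(Q)|^2/D^2=D^{-1}\|\rho(Q)-D^{-1}\chi_\rho(Q)I\|_{HS}^2.
\]
Applying \eqref{remez} to a coordinate of $\rho(w')\xi-\xi_z$ bounds the probability over $x$ by $C(\epsilon/a)^{c}$. It remains to bound $\PP(a\le\sqrt\epsilon)$. On this event $\rho(Q)$ is within $C\sqrt\epsilon$ of $\zeta I$ for some $D$-th root of unity $\zeta$, since $\det\rho=1$.

The word $Q$ is conjugate to $Q'$ or to $y^{\pm1}Q'$, where $Q'$ is reduced, is free of $y$, and contains each generator at most twice. In the first case $Q'$ is nonempty. Whenever $Q'$ is nonempty, we condition on $y$ and apply Lemma \ref{small} to $Q'$.

The remaining case is that $Q$ is conjugate to $y^{\pm1}$. The representation $\rho$ is nontrivial on the identity component $\HH^0$. Otherwise the relation $[\mathfrak m,\mathfrak m]\subset\mathfrak h$ in the Cartan decomposition $\mathfrak k=\mathfrak h\oplus\mathfrak m$ would make $\rho(\K)$ abelian. By \eqref{remez} on $\HH^0$, the matrix $\rho(y)$ therefore lies within $C\sqrt\epsilon$ of any given matrix with conditional probability at most $C\epsilon^c$.
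\end{proof}

\begin{lemma}\label{inverse}
For Haar-random $y$, we have $\PP(\dist(yp,y^{-1}p)\le\epsilon)\le C\epsilon^{d/2}$.
\end{lemma}

\begin{proof}
We may assume $\epsilon$ is small. Let $H_t$ be the heat kernel and $t=\epsilon^2$. Then $H_t(z,p)\ge c\epsilon^{-d}$ when $\dist(z,p)\le\epsilon$. Let $d_0$ be the rank of $\M$. The irreducible constituents $\pi$ of $L^2(\M)$ occur once each, and their highest weights lie in a lattice of rank $d_0$ \cite[Chapter V]{H}. Write $\lambda_\pi$ for their Laplace eigenvalues. The spectral expansion and \eqref{schur} give
\[
\E H_t(y^2p,p)=\sum_\pi\iota(\pi)e^{-\lambda_\pi t}\le C\epsilon^{-d_0}.
\]
So the probability is $O(\epsilon^{d-d_0})$. There are at least $d_0$ positive restricted roots, so $d\ge2d_0$.
\end{proof}

We use two standard inequalities for events $E_i$ with a dependency graph $\sim$. Put
\[
\mu=\sum_i\PP(E_i),\quad\Delta=\sum_{\{i,j\}:i\sim j}\PP(E_i\cap E_j),\quad
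\delta=\max_i\Big(\PP(E_i)+\sum_{j\sim i}\PP(E_j)\Big).
\]
If $\delta$ is small, then
\begin{equation}\label{suen}
e^{-\mu(1+O(\delta))}\le\PP(\text{no $E_i$ occurs})\le e^{-\mu+\Delta e^{2\delta}}.
\end{equation}
The upper bound is Janson's form of Suen's inequality \cite{J}. The lower bound is the Lov\'asz local lemma \cite{AS} with weights $e^{3\delta}\PP(E_i)$.

\begin{proof}[Proof of Theorem \ref{C}(1)]
Fix $\gamma\in(0,1)$, and choose $\epsilon$ so that $\lambda:=Nv(\epsilon)=(1\pm\gamma)\log N$. Write $B_z=B(z,\epsilon)$. Let $U$ be a union of at most two such balls, and put
\[
j(U)=\PP(yp\in U,\ y^{-1}p\in U)\le\sigma(U),
\]
where $y$ is Haar-random. For each set $S$ of $\ell$ generators, let $E_S$ be the event that $wp\in U$ for some injective $w\in\W$ on $S$. Join two sets if they intersect. By pairwise independence, $\Delta=O(\tau)$ and $\delta=O(\tau)$.

To bound $\mu$ from below, apply Bonferroni's inequality to each $E_S$. The pairs $\{w,w^{-1}\}$ cost at most $Nj(U)/2$ in total. By Lemma \ref{same}, the other pairs cost at most $2N\sigma(U)\,2^\ell\ell!\,C^\ell\epsilon^c$, which is $o(1)$ if $C_\M$ is large. So, uniformly in $U$,
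\begin{equation}\label{void}
\PP(X\cap U=\emptyset)\le(1+o(1))\exp\big(-N\sigma(U)+\tfrac12Nj(U)\big).
\end{equation}
By Lemma \ref{inverse},
\begin{equation}\label{javg}
\int Nj(B_z)\,d\sigma(z)\le\lambda\,\PP\big(\dist(yp,y^{-1}p)\le2\epsilon\big)\le N^{-1/2+o(1)}.
\end{equation}

\emph{Upper bound.} Take $\lambda=(1+\gamma)\log N$, and let $V=\sigma\{z:X\cap B_z=\emptyset\}$. Splitting according to whether $Nj(B_z)\le1$, we get from \eqref{void} and \eqref{javg}
\[
\E V\le Ce^{-\lambda}+N^{-1/2+o(1)}e^{-\lambda/2}=o(1/N).
\]
If $\epsilon_*>(1+\gamma)\epsilon$, then $V\ge v(\gamma\epsilon)\ge1/N$. This therefore has probability $o(1)$.

\emph{Lower bound.} Take $\lambda=(1-\gamma)\log N$. Let $\Gamma$ be the set of $z$ for which
\[
Nj(B_z)\le N^{-1/4}\qquad\text{and}\qquad\sum_{w\text{ not injective}}\PP(wp\in B_z)\le\frac{\sqrt\tau}{\log N}.
\]
The last sum has mean at most $\tau/\log N$ over $z$. With \eqref{javg}, this gives $\sigma(\Gamma)\to1$. For $z\in\Gamma$, consider the events $\{wp\in B_z\}$, $w\in\W$, joined when the words share a generator. They have $\mu\le\lambda+o(1)$ and $\delta=o(1/\log N)$. By \eqref{suen}, the variable $V'=\sigma\{z\in\Gamma:X\cap B_z=\emptyset\}$ satisfies $\E V'\ge(1-o(1))e^{-\lambda}$.

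Call $(z,z')\in\Gamma^2$ exceptional if $\dist(z,z')\le2\epsilon$ or $N\PP(yp\in B_z,\,y^{-1}p\in B_{z'})>1/\log N$. This last probability has mean $v(\epsilon)^2$ over $\M^2$, so the exceptional pairs have measure at most $N^{-1+o(1)}$. Apply \eqref{void} to $B_z$ for exceptional pairs, and to $B_z\cup B_{z'}$ for the others. We obtain
\[
\E V'^2\le N^{-1+o(1)}e^{-\lambda}+(1+o(1))e^{-2\lambda}=(1+o(1))e^{-2\lambda}.
\]
Hence $V'>0$, and so $\epsilon_*\ge\epsilon$, with probability tending to one. Since $v(\epsilon)\sim c\epsilon^d$ and $\gamma$ is arbitrary, the claim follows.
\end{proof}

\subsection{The Wasserstein distance}\label{s:wass}
The following count of words follows the pattern of the trace method of Broder and Shamir \cite{BrS}.

\begin{lemma}\label{variance}
If $C_\M\ge40$ and $\ell$ is large, then for every nontrivial irreducible $\pi$ and every unit vector $u$,
\[
\E\Big\|\frac1N\sum_{w\in\W}\pi(w)u\Big\|^2\le\frac1N\Big(2+\frac{N^{3/C_\M}}{\dim\pi}\Big).
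\]
\end{lemma}

\begin{proof}
Put $D=\dim\pi$. The law of a word is invariant under conjugation, so the left side equals $N^{-2}\sum_{w,w'}\E\chi_\pi(w^{-1}w')/D$. For $w\ne w'$, remove the longest common prefix and suffix, leaving words $w_0,w_0'$ of some length $n\ge1$. Then $w^{-1}w'$ is conjugate to the reduced word $W=w_0^{-1}w_0'$. Each $W$ arises from at most $\ell(2k)^{\ell-n}\le2\ell N(2k)^{-n}$ pairs. The left side is therefore at most
\[
\frac1N+\frac{2\ell}N\sum_{n=1}^\ell(2k)^{-n}\sum_{|W|=2n}\frac{|\E\chi_\pi(W)|}D.
\]
A word in which some generator occurs exactly once contributes zero. At most $(2n)^{2n}4^nk^n=(2k)^n(8n^2)^n$ words remain.

Suppose a generator occurs exactly twice in $W$, with equal signs. Then $|\E\chi_\pi(W)|\le1$ by \eqref{schur}. Suppose instead that two generators each occur exactly twice, with opposite signs, and that their occurrences interlace. Then $W$ is conjugate to $xQx^{-1}Q'$, where each of $Q,Q'$ is free of $x$ and Haar distributed. So $|\E\chi_\pi(W)|=|\E\chi_\pi(Q)\chi_\pi(Q')|/D\le1$. The words of these two kinds contribute at most
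\[
\frac{2\ell^2(8\ell^2)^\ell}{ND}\le\frac{N^{3/C_\M}}{ND}.
\]

In any other remaining word, the generators occurring exactly twice have opposite signs and form a noncrossing matching. Encode this matching by a string of brackets. Mark the $e$ positions whose generators occur at least three times. As $W$ is reduced, a marked position lies between any opening bracket and a closing bracket that directly follows it in the string. Thus $e\ge1$, and the string has at most $2e$ runs. The marked positions, their partition by generator, and the string can be chosen in at most $(2n+1)^{4e}$ ways. The letters can be chosen in at most $(2k)^{n-e/2}2^ek^{e/3}$ ways. These words contribute at most
\[
\frac{2\ell^2}N\sum_{e\ge1}\big(2(2\ell+1)^4k^{-1/6}\big)^e\le\frac1N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}(2)]
Let $\phi_j$, $j\ge1$, be an orthonormal basis of nonconstant Laplace eigenfunctions, with eigenvalues $\lambda_j$, adapted to the irreducible constituents of $L^2(\M)$. A $1$-Lipschitz function $f$ satisfies $\|\nabla f\|_2\le1$, and running the heat flow for time $t$ changes it by at most $C\sqrt t$. Kantorovich duality and the Cauchy--Schwarz inequality give
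\[
W_1(\nu,\sigma)\le C\sqrt t+\Big(\sum_j\frac{e^{-2\lambda_jt}}{\lambda_j}|\nu(\phi_j)|^2\Big)^{1/2}.
\]
By the addition formula, the sum of $|\nu(\phi_j)|^2$ over a constituent $\pi$ equals $\dim\pi\cdot\|N^{-1}\sum_w\pi(w)u\|^2$, where $u$ is an $\HH$-fixed unit vector. The bound on highest weights in Section 2 gives $\dim\pi\ge c\lambda_\pi^{1/2}\ge c'\lambda_\pi^{1/4}$. By Lemma \ref{variance} and Weyl's law, for $d\ge3$ the sum over $j$ has expectation at most
\[
\frac CN\sum_je^{-2\lambda_jt}\big(\lambda_j^{-1}+N^{3/C_\M}\lambda_j^{-5/4}\big)
\le\frac CN\,t^{1-d/2}\big(1+N^{3/C_\M}t^{1/4}\big).
\]
For $t=N^{-2/d}$ and $C_\M\ge6d$, this is $O(N^{-2/d})$.
\end{proof}

\subsection{Persistent homology}\label{s:ph}
In this subsection all distances on $\M$ are divided by $\eta_N$, and we write $\beta=\beta_q$. We have no bound on the number of simplices spanned by the points of irregular words. The following lemma makes such a bound unnecessary.

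\begin{lemma}\label{cut}
Fix $q$, $a>0$, $\delta>0$ and $a'\ge a+2\delta$. Let $Y\subset Y'\subset\M$ be finite sets such that $Y'\setminus Y$ is covered by $n$ unit balls. Then
\[
\beta(Y';a,a')\le\beta(Y;a+\delta,a'-\delta)+Cn,
\]
and the same inequality holds with $Y$ and $Y'$ exchanged. The constant does not depend on $N$.
\end{lemma}

\begin{proof}
Choose a maximal $\delta/2$-separated set $Y_0\subset Y$, and extend it to a maximal $\delta/2$-separated set $Y_0'\subset Y'$. A nearest-point retraction $Y\to Y_0$ increases diameters by at most $\delta$, and as a map $\mathrm{VR}(Y,a)\to\mathrm{VR}(Y,a+\delta)$ it is contiguous to the inclusion. Factoring the maps on homology gives
\[
\beta(Y;a,a')\le\beta(Y_0;a+\delta,a')\le\beta(Y;a+\delta,a'-\delta),
\]
and likewise for $Y_0'\subset Y'$. The set $Y_0'\setminus Y_0$ lies in $Y'\setminus Y$, so it has $O(n)$ points. Each belongs to $O(1)$ simplices of $\mathrm{VR}(Y_0',a')$. Adding one simplex to a filtration changes a persistent Betti number by at most one \cite{HST}. So the middle terms for $Y_0$ and $Y_0'$ differ by $O(n)$.
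\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Fix $0<\delta<\min(a,(a'-a)/2)$ and a large $R$. For large $N$ there are $h_1,\dots,h_n\in\K$, with $n=(1+O(1/R))N/R^d$, such that the tiles $h_i\exp_p(\eta_NQ_R)$ are more than $2a'$ apart and the rest of $\M$ is covered by $O(N/R)$ unit balls. To find them, divide $\M$ into finitely many small patches with piecewise smooth boundaries, on each of which $\K\to\M$ has a smooth section. On a small enough patch the metric is as close to Euclidean, and the tiles given by the section are as close to parallel cubes, as we wish. Centre the tiles at the points of a cubic lattice of spacing $R+3a'$, omitting those near the boundary of the patch.

Move all the tiles by a Haar-random $h$, and let $Y$ be the part of $X$ inside them. For parameters at most $2a'$, the number $\beta(Y;\cdot,\cdot)$ is the sum of the contributions of the tiles. The configuration in each tile has the law of $\Xi_h$ restricted to $Q_R$, with a metric tending to the Euclidean one. For any two fixed distinct parameters, the contribution of a tile is bounded, by Lemma \ref{cut} with the empty set. It is also locally constant at almost every realization of $\Pi$, and unchanged there by small perturbations of the metric. By Theorem \ref{A}, its average over $h$ converges in probability to the corresponding expectation for $\Pi\cap Q_R$.

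Now apply Lemma \ref{cut} to $Y\subset X$ and average over $h$. Up to errors $O_\delta(1/R)$ and errors tending to zero in probability, $N^{-1}\beta(X;a,a')$ lies between
\[
R^{-d}\,\E\beta(\Pi\cap Q_R;a-\delta,a'+\delta)\quad\text{and}\quad R^{-d}\,\E\beta(\Pi\cap Q_R;a+\delta,a'-\delta).
\]
Let $R\to\infty$ and then $\delta\to0$. Both bounds tend to $\hat\beta_q(a,a')$, because the intensity of $q$- and $(q+1)$-simplices of $\Pi$ with diameter within $\delta$ of $a$ or $a'$ tends to zero.

The argument used only the conclusion of Theorem \ref{A}. That conclusion also holds for $N$ independent points, by the Poisson limit of the multinomial distribution.
\end{proof}

\section{Conclusions}

On a homogeneous space of a compact connected semisimple Lie group, $O(\log N/\log\log N)$ random isometries generate $N$ points with the local law of an independent sample. At the scale $N^{-1/d}$ their persistent Betti numbers per point have the same limits as well. On a symmetric space, a power of $\log N$ isometries also reproduces the covering radius of an independent sample and, in dimension at least three, the optimal order of integration error for Lipschitz functions.

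All of these results require $k\to\infty$. We do not know whether Theorem \ref{A} holds for a fixed number of generators, and nothing here settles the spectral gap question of \cite{GJS}. We also do not know whether Theorem \ref{C} extends to the range $\ell=O(k)$.

\begin{thebibliography}{99}
\bibitem{AR} N. Alon and Y. Roichman, \emph{Random Cayley graphs and expanders}, Random Structures Algorithms 5 (1994).
\bibitem{AS} N. Alon and J. Spencer, \emph{The Probabilistic Method}, Wiley.
\bibitem{AGL} N. Avni, I. Glazer and M. Larsen, \emph{Fourier and small ball estimates for word maps on unitary groups}, arXiv:2402.11108.
\bibitem{BS} Y. Benoist and N. de Saxc\'e, \emph{A spectral gap theorem in simple Lie groups}, Invent. Math. 205 (2016).
\bibitem{BCMN} C. Borgs, J. Chayes, S. Mertens and C. Nair, \emph{Proof of the local REM conjecture for number partitioning I}, Random Structures Algorithms 34 (2009).
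\bibitem{BG} J. Bourgain and A. Gamburd, \emph{On the spectral gap for finitely-generated subgroups of $SU(2)$}, Invent. Math. 171 (2008).
\bibitem{BRS} J. Bourgain, Z. Rudnick and P. Sarnak, \emph{Spatial statistics for lattice points on the sphere I}, arXiv:1606.05880.
\bibitem{BrS} A. Broder and E. Shamir, \emph{On the second eigenvalue of random regular graphs}, Proc. 28th FOCS (1987).
\bibitem{C} S. Chakraborty, \emph{Random $\epsilon$-cover on compact symmetric space}, arXiv:2304.07622.
\bibitem{CN} S. Chakraborty and H. Narayanan, \emph{Generating an equidistributed net on a unit $n$-sphere using random rotations}, arXiv:1812.01845.
\bibitem{FN} L. Flatto and D. J. Newman, \emph{Random coverings}, Acta Math. 138 (1977).
\bibitem{GJS} A. Gamburd, D. Jakobson and P. Sarnak, \emph{Spectra of elements in the group ring of $SU(2)$}, J. Eur. Math. Soc. 1 (1999).
\bibitem{GV} W. T. Gowers and E. Viola, \emph{Interleaved group products}, SIAM J. Comput. 48 (2019).
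\bibitem{H} S. Helgason, \emph{Groups and Geometric Analysis}, Amer. Math. Soc., 2000.
\bibitem{HST} Y. Hiraoka, T. Shirai and K. D. Trinh, \emph{Limit theorems for persistence diagrams}, Ann. Appl. Probab. 28 (2018).
\bibitem{J} S. Janson, \emph{New versions of Suen's correlation inequality}, Random Structures Algorithms 13 (1998).
\bibitem{K} O. Kallenberg, \emph{Random Measures, Theory and Applications}, Springer, 2017.
\bibitem{KR} V. Kaloshin and I. Rodnianski, \emph{Diophantine properties of elements of $SO(3)$}, Geom. Funct. Anal. 11 (2001).
\bibitem{KM} D. Kleinbock and G. Margulis, \emph{Flows on homogeneous spaces and Diophantine approximation on manifolds}, Ann. of Math. 148 (1998).
\bibitem{M} P.-L. M\'eliot, \emph{Asymptotic representation theory and the spectrum of a random geometric graph on a compact Lie group}, arXiv:1802.10071.
\bibitem{N} H. Narayanan, \emph{On the distribution of random words in a compact Lie group}, arXiv:1804.07146.
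\bibitem{PS} O. Parzanchevski and P. Sarnak, \emph{Super-Golden-Gates for $PU(2)$}, Adv. Math. 327 (2018).
\bibitem{RZ} Z. Rudnick and A. Zaharescu, \emph{The distribution of spacings between fractional parts of lacunary sequences}, Forum Math. 14 (2002).
\end{thebibliography}

\end{document}
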